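\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Optimal Contraction Rates of Constant-Stepsize SGD at Flat Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

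\begin{document}
\maketitle

\begin{abstract}
On a strongly convex objective, stochastic gradient descent (SGD) with constant stepsize $\alpha$ forgets its initial condition in order $1/\alpha$ steps. For convex objectives with flatness exponent $m>2$ and Markovian noise, Zhang, Mao, and Mukherjee proved Wasserstein contraction with factor $1-c\alpha^{m-1}$, and a limit theorem for the invariant law on the scale $\alpha^{1/m}$. We determine how far these two exponents can be improved under exactly their assumptions.

If the asymptotic covariance $\Sigma$ of the noise is nonzero, as it is for every i.i.d.\ or reversible driving chain, the factor improves to $1-c\alpha^{2-2/m}$, with a matching lower bound on the relaxation time. If $\Sigma=0$, the stationary iterate is, to leading order, a deterministic bias plus a function of the current noise state. Over all models, the relaxation time can have order $\alpha^{-\gamma}$, and the invariant law can have a nonzero limit on the scale $\alpha^s$, if and only if
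\[
 \gamma\in\{2-2/m\}\cup(3-4/m,\,m-1],
 \qquad
 s\in\{1/m\}\cup(2/m,\,1],
\]
respectively. Thus both sets of exponents have a gap, and the factor $1-c\alpha^{m-1}$ cannot be improved in general. Every attainable exponent is realized by a one-dimensional example in which no weighted metric gives a better order of contraction.
\end{abstract}

\tableofcontents

\section{Introduction}

SGD with a constant stepsize $\alpha$ does not converge to the minimizer. Its law converges to an invariant law, and two quantities summarize this behavior: the size of the stationary error, and the number of steps needed to forget the initial condition. For smooth strongly convex objectives, they are typically of order $\sqrt\alpha$ and $1/\alpha$ \cite{DDB,CMM}.

This paper concerns convex objectives whose Hessian vanishes like $\norm x^{m-2}$ at the minimizer, where $m>2$. For a one-dimensional objective of this kind with i.i.d.\ noise, Qu, Blanchet, and Glynn \cite[Section~6.1]{QBG} obtained a contraction rate of order $\alpha^{m-1}$ and suggested that it may be sharp. Zhang, Mao, and Mukherjee \cite{ZMM} proved the same rate in every dimension and for Markovian noise. They also showed that the stationary iterate, divided by $\alpha^{1/m}$, converges to the invariant law of
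\begin{equation}\label{eq:sde}
 dY_t=-h_0(Y_t)\,dt+\Sigma^{1/2}\,dB_t .
\end{equation}
Here $h_0$ is the leading part of the gradient and $\Sigma$ is the asymptotic covariance of the noise.

These two theorems point to different time scales. One unit of time in \eqref{eq:sde} corresponds to $\alpha^{-(2-2/m)}$ steps, whereas the contraction bound needs $\alpha^{-(m-1)}$ steps. The theorems also measure the noise differently. Contraction uses the size of a single noise term, while the scaling limit sees only $\Sigma$. A Markovian noise sequence can be large at every step and still have $\Sigma=0$. It then telescopes: at the minimizer, it equals $\chi(\xi_n)-\chi(\xi_{n+1})$ for a function $\chi$ of the driving chain, called the corrector. In this case the limit in \cite{ZMM} is the point mass at zero.

\paragraph{Challenges and main contributions.}
A sharp upper bound has to use curvature that the chain meets only after many noise terms have accumulated, although the noise may be discrete, dependent, and of low rank. A sharp lower bound has to control individual stochastic gradients at points correlated with them, although flatness is assumed only for their mean. We address both problems and obtain four results.

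First, if the invariant law puts a fixed amount of mass at distance at least $r\gtrsim\alpha$ from the minimizer, then the chain contracts at rate $c\alpha r^{m-2}$ (Theorem~\ref{thm:upper}). The choice $r\asymp\alpha$ is always available and recovers the rate of \cite{ZMM}. If $\Sigma\ne0$, one can take $r\asymp\alpha^{1/m}$ and obtains the rate $\alpha^{2-2/m}$.

Second, every model needs at least $c/(\alpha r_\alpha^{m-2})$ steps to relax (Theorem~\ref{thm:lower}), where $r_\alpha$ solves
\[
 r^m=\alpha\tr\Sigma+\E(\alpha\norm\chi-r)_+^2 .
\]
The first term on the right is either zero or of order $\alpha$, and the second is $O(\alpha^2)$. This is the source of the gap in the exponents. The main ingredient of the proof is a rigidity estimate for random monotone maps with a flat mean.

Third, we describe the invariant law when $\Sigma=0$ (Theorem~\ref{thm:frozen}).

Fourth, we construct models that attain every exponent not excluded by these bounds (Theorems~\ref{thm:spectrum} and~\ref{thm:examples}). For a quartic minimum, the possible exponents of the relaxation time are $3/2$ and the numbers in $(2,3]$. Table~\ref{tab} lists the regimes.

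\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Noise at the minimizer & Stationary error & Relaxation time\\
\midrule
$\Sigma\ne0$ & $\asymp\alpha^{1/m}$ & $\asymp\alpha^{-(2-2/m)}$\\
$\Sigma=0$ & $o(\alpha^{2/m})$ & $\gg\alpha^{-(3-4/m)}$\\
$\Sigma=0$, $\chi$ has tail index $p>2$ & $O(\alpha^s)$, $s=p/(p+m-2)$ & $\gtrsim\alpha^{-1-(m-2)s}$\\
$\Sigma=0$, $\chi$ bounded & $\asymp\alpha$ & $\asymp\alpha^{-(m-1)}$\\
\bottomrule
\end{tabular}
\caption{The regimes for $m>2$. Errors are measured in probability. Both bounds in the third row are attained for every $p$.}
\label{tab}
\end{table}

\paragraph{Related literature.}
The closest work is \cite{ZMM}. We use its setting, its form of metric, and the estimates listed in Proposition~\ref{prop:known}. The scale $\alpha^{1/m}$ was observed numerically for a quartic objective by Chen, Mou, and Maguluri \cite{CMM}, and a conditional quantitative version appears in Wang et al.\ \cite{Wang}. The recent sharp Gaussian approximations of Zhang and Xie \cite{ZX} and Seo \cite{Seo} allow Markovian noise, but they assume a strictly contractive mean update, which excludes flat minima. To our knowledge, $\alpha^{m-1}$ was the best contraction rate known in the setting of \cite{ZMM}, and no lower bound on the relaxation time was known there.

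The use of a weight to turn local contraction into global contraction goes back to Steinsaltz \cite{Steinsaltz}, and the induced metrics are those of \cite{QBG}. For diffusions, Cattiaux, Fathi, and Guillin \cite{CFG} and Monmarch\'e \cite{Mon1,Mon2} obtain contraction from curvature that is positive on average. Theorem~\ref{thm:upper} follows this principle, but it cannot rely on ellipticity or reversibility. Reflection-type couplings, as in Eberle and Majka \cite{EM}, need a regularity of the noise that is not assumed here.

The decomposition of a stationary sequence into martingale differences and a telescoping part is due to Gordin \cite{Gordin}. Orvieto et al.\ \cite{Orvieto} inject telescoping noise deliberately, and they analyze it by subtracting the telescoping part from the iterate. We use the same change of variables. Cancellation of noise also explains why random reshuffling has stationary error of order $\alpha$ on strongly convex problems \cite{Ying,MKR}. There the relaxation time remains of order $1/\alpha$. At a flat minimum, the gain in accuracy comes with a polynomially longer relaxation time.

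\paragraph{Organization.}
Section~\ref{sec:main} states the main results. Section~\ref{sec:examples} treats reversible noise and presents the examples. Section~\ref{sec:proofs} proves the main theorems from a few lemmas. The lemmas and the examples are verified in the appendices.

\section{Main results}\label{sec:main}

Fix $m>2$. Let $H:\R^d\to\R$ be the objective and $h=\nabla H$. The driving chain takes values in a closed convex set $\Xi\subseteq\R^{d_\Xi}$, and the recursion is
\[
 \xi_{n+1}=\Phi(\xi_n,U_{n+1}),\qquad
 X_{n+1}=X_n-\alpha\G(X_n,\xi_{n+1}),\qquad
 \G(x,\xi)=h(x)+g(x,\xi),
\]
with i.i.d.\ innovations $U_n$. We write $(X_{n+1},\xi_{n+1})=F_{U_{n+1}}(X_n,\xi_n)$. The kernel of this chain on $\mathsf Z=\R^d\times\Xi$ is $P_\alpha$, and the kernel of the driving chain is $Q$. Set $\bar\G(x,\xi)=\E\,\G(x,\Phi(\xi,U_1))$. Positive constants $c,C$ may depend on the model but not on $\alpha$. All statements are for sufficiently small $\alpha$.

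The following two assumptions are those of \cite{ZMM}, with the same labels. A model satisfying both is called \emph{admissible}.

\begin{assumption}[Objective function]\leavevmode
\begin{enumerate}[label=(H\arabic*),leftmargin=3.2em,itemsep=0pt]
\item $H$ is convex, of class $C^2$, and minimized at $0$.
\item For some $R_H>0$, $\nabla^2H(x)\succeq c\norm x^{m-2}I_d$ and $\norm{h(x)}\le C\norm x^{m-1}$ when $\norm x\le R_H$.
\item On $\{\norm x\ge R_H\}$, either $\nabla^2H(x)\succeq cI_d$, in which case we set $\beta=2$, or $\ip x{h(x)}\ge c\norm x^\beta$ and $\norm{h(x)}\le C\norm x^{\beta-1}$ for some $\beta\in[1,2)$.
\item $h(x)=h_0(x)+o(\norm x^{m-1})$ as $x\to0$, where $h_0=\nabla H_0$ and $H_0\in C^2$ is convex and homogeneous of degree $m$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Stochastic update]
The following hold for all $x,y\in\R^d$, all $\xi,\xi'\in\Xi$, and all $u$.
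\begin{enumerate}[label=(N\arabic*),leftmargin=3.2em,itemsep=0pt]
\item $\norm{\Phi(\xi,u)-\Phi(\xi',u)}\le L_\Phi(u)\norm{\xi-\xi'}$, where $0\le L_\Phi\le1$ and $\E L_\Phi(U_1)\le\rho$ for some $\rho\in(0,1)$.
\item $\norm{g(x,\Phi(\xi,u))-g(x,\Phi(\xi',u))}\le L_g\norm{\xi-\xi'}$.
\item For some $\xi_\star\in\Xi$, both $\Phi(\xi_\star,U_1)$ and $g(0,\Phi(\xi_\star,U_1))$ are integrable.
\item If $\beta<2$, then $\ip x{\bar\G(x,\xi)}\ge c\norm x^\beta$ when $\norm x\ge R_H$.
\item If $\beta<2$, then $\E\exp\{c\norm{g(x,\Phi(\xi,U_1))}/(1+\norm x^{\beta-1})\}\le C$.
\item $\PP(\norm{g(0,\Phi(\xi,U_1))}\ge\varepsilon_g)\ge p_g$ for some constants $\varepsilon_g,p_g>0$.
\item $\G(\cdot,\xi)$ is of class $C^1$, and for some constants $L\ge1$ and $\theta\in[0,1)$,
\begin{align*}
 \ip{x-y}{\G(x,\xi)-\G(y,\xi)}&\ge L^{-1}\norm{\G(x,\xi)-\G(y,\xi)}^2,\\
 \ip{x-y}{\bar\G(x,\xi)-\bar\G(y,\xi)}&\ge(1-\theta)\ip{x-y}{h(x)-h(y)}.
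\end{align*}
\item The invariant law $\pi_\Xi$ of $Q$ has a finite second moment, $g(0,\cdot)\in L^2(\pi_\Xi)$, and $\int g(x,\cdot)\,d\pi_\Xi=0$.
\end{enumerate}
\end{assumption}

Put $\ell(\xi)=\norm{\xi-\xi_\star}$ and $g_0=g(0,\cdot)$. The \emph{corrector} is $\chi=\sum_{k\ge1}Q^kg_0$. By \cite[Lemma~4.6]{ZMM}, the stationary driving chain satisfies
\begin{equation}\label{eq:decomp}
 g_0(\xi_{n+1})=D_{n+1}+\chi(\xi_n)-\chi(\xi_{n+1}),
 \qquad \Sigma=\E[D_1D_1^\top],
\end{equation}
where the $D_n$ are martingale differences and $\Sigma$ is the asymptotic covariance of $(g_0(\xi_n))$. The function $\chi$ is Lipschitz, hence in $L^2(\pi_\Xi)$; see \eqref{eq:Q}. When $\chi$ appears as a random variable, it stands for $\chi(\xi)$ with $\xi\sim\pi_\Xi$. We denote by $(X_\alpha,\xi_\alpha)$ a pair with the unique invariant law $\pi_\alpha$ of $P_\alpha$.

\subsection{Contraction rates in Wasserstein distance}

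A \emph{weight} is a continuous function $V:\mathsf Z\to[1,\infty)$. As in \cite{QBG,ZMM}, the distance $d_V(z,z')$ is the infimum of
\[
 \int_0^1V(x(t),\xi(t))\bigl(\norm{\dot x(t)}+\alpha^{-1}\norm{\dot\xi(t)}\bigr)\,dt
\]
over absolutely continuous paths in $\mathsf Z$ from $z$ to $z'$. Let $W_V$ be the Wasserstein--1 distance with cost $d_V$, and let $W_1$ be the Euclidean one on $\R^d$. The one-step estimate
\begin{equation}\label{eq:onestep}
 \E\,d_V(F_{U_1}(z),F_{U_1}(z'))\le(1-\lambda)\,d_V(z,z'),\qquad z,z'\in\mathsf Z,
\end{equation}
implies, for all initial laws and all $n\ge0$,
\begin{equation}\label{eq:contract}
 W_V(\mu P_\alpha^n,\nu P_\alpha^n)\le(1-\lambda)^nW_V(\mu,\nu).
\end{equation}
Theorem~2.7 of \cite{ZMM} gives \eqref{eq:contract} with $\lambda=c\alpha^{m-1}$. Its weight differs by $O(\alpha)$ from
\[
 \mathcal T(x)=\exp\bigl\{c_0\bigl(\norm x^{2-\beta}-(3R_H/4)^{2-\beta}\bigr)_+\bigr\},
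\]
where $c_0>0$ is a small constant. Note that $\mathcal T\equiv1$ if $\beta=2$.

For lower bounds, we use a quantity that does not refer to a weight.

\begin{definition}
Let $X_n^x$ be the iterate started from $X_0=x$ and $\xi_0\sim\pi_\Xi$. The \emph{relaxation time} $\tau(\alpha)$ is the least $n$ such that
\[
 W_1\bigl(\mathcal L(X_n^x),\mathcal L(X_n^y)\bigr)\le\tfrac12\norm{x-y}
 \qquad\text{whenever }\norm x,\norm y\le1 .
\]
\end{definition}

Apply \eqref{eq:contract} to $\delta_x\otimes\pi_\Xi$ and $\delta_y\otimes\pi_\Xi$, and bound the right side using straight paths. This gives
\begin{equation}\label{eq:tau}
 \tau(\alpha)\le\bigl\lceil\lambda^{-1}\log(2\bar V)\bigr\rceil,
 \qquad \bar V=\sup_{\norm x\le1}\int V(x,\xi)\,\pi_\Xi(d\xi).
\end{equation}
A lower bound on $\tau(\alpha)$ therefore limits $\lambda$ for all weights with $\bar V=O(1)$. Weights that are polynomially large in $1/\alpha$ can gain at most a logarithm.

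\begin{theorem}[Contraction at the stationary scale]\label{thm:upper}
Consider an admissible model and fix $q\in(0,1)$. There are $c,C,\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$, $r\ge q\alpha$, and $\PP(\norm{X_\alpha}\ge r)\ge q$, then \eqref{eq:onestep} holds with
\[
 \lambda=c\alpha r^{m-2}
\]
for a weight satisfying $V(x,\xi)\le\mathcal T(x)+1+\ell(\xi)$. In particular, $\tau(\alpha)\le C/(\alpha r^{m-2})$.
\end{theorem}

Define the \emph{critical radius} $r_\alpha$ as the positive solution of
\begin{equation}\label{eq:radius}
 r^m=\alpha\tr\Sigma+\E(\alpha\norm\chi-r)_+^2 .
\end{equation}
The right side is continuous and nonincreasing in $r$. It is positive at $r=0$ by (N6) and \eqref{eq:decomp}. Hence the solution exists and is unique.

\begin{theorem}[Lower bound on the relaxation time]\label{thm:lower}
Every admissible model satisfies
\[
 \tau(\alpha)\ge\frac{c}{\alpha r_\alpha^{m-2}} .
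\]
\end{theorem}

\begin{corollary}\label{cor:regimes}
Every admissible model satisfies $\tau(\alpha)\le C\alpha^{-(m-1)}$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item If $\Sigma\ne0$, then \eqref{eq:onestep} holds with $\lambda=c\alpha^{2-2/m}$ and a weight as in Theorem~\ref{thm:upper}, and $\tau(\alpha)\asymp\alpha^{-(2-2/m)}$.
\item If $\Sigma=0$, then $r_\alpha=o(\alpha^{2/m})$ and $\alpha^{3-4/m}\tau(\alpha)\to\infty$.
\item If $\Sigma=0$ and $\PP(\norm\chi>t)\le Ct^{-p}$ for some $p>2$, then $r_\alpha\le C\alpha^s$ and $\tau(\alpha)\ge c\alpha^{-1-(m-2)s}$, where $s=p/(p+m-2)$.
\item If $\Sigma=0$ and $\chi$ is bounded, then $r_\alpha\asymp\alpha$ and $\tau(\alpha)\asymp\alpha^{-(m-1)}$.
\item If $\Sigma=0$ and $\beta<2$, then $\tau(\alpha)\ge c\alpha^{-(m-1)}/\log^{m-2}(1/\alpha)$.
\end{enumerate}
\end{corollary}

Part (i) allows $\Sigma$ to have rank one. If $\Xi$ is compact, then $\chi$ is bounded, so (i) and (iv) give the order of $\tau(\alpha)$ for every model and only two exponents occur.

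\subsection{Small-stepsize scaling limits}

When $\Sigma=0$, define the averaged drift
\[
 b_\alpha(y)=\E\,\G\bigl(y+\alpha\chi(\xi_0),\xi_1\bigr),\qquad \xi_0\sim\pi_\Xi .
\]

\begin{theorem}[Invariant law under telescoping noise]\label{thm:frozen}
Consider an admissible model with $\Sigma=0$. Then $b_\alpha$ has a unique zero $y_\alpha$, this zero satisfies $\norm{y_\alpha}\le Cr_\alpha$, and
\[
 \frac{X_\alpha-y_\alpha-\alpha\chi(\xi_\alpha)}{r_\alpha}\longrightarrow0
 \quad\text{in probability}.
\]
If in addition $\chi$ is bounded and $g$ does not depend on $x$, then $X_\alpha/\alpha\Rightarrow y_*+\chi$, where $y_*$ is the unique solution of $\E h_0(y_*+\chi)=0$.
\end{theorem}

The last limit depends on the whole law of the corrector, whereas \eqref{eq:sde} depends on the noise only through a covariance. Combined with the examples of Section~\ref{sec:examples}, the preceding results give the full list of exponents.

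\begin{theorem}[Attainable exponents]\label{thm:spectrum}
Fix $m>2$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item There is an admissible model with $\tau(\alpha)\asymp\alpha^{-\gamma}$ if and only if
\[
 \gamma\in\{2-2/m\}\cup(3-4/m,\,m-1].
\]
\item There is an admissible model in which $\alpha^{-s}X_\alpha$ converges weakly to a law other than $\delta_0$ if and only if
\[
 s\in\{1/m\}\cup(2/m,\,1].
\]
\end{enumerate}
\end{theorem}

\subsection{Coordinate-separable objectives}

Suppose that $H(x)=\sum_iH_i(x_i)$ and $g(x,\xi)=(g_i(x_i,\xi))_{i\le d}$, with a common driving chain. For this setting, \cite{ZMM} obtains the rate $\alpha^{\max_im_i-1}$, where $m_i$ is the flatness exponent of $H_i$.

\begin{corollary}\label{cor:sep}
Assume that $\Xi$ is compact and that each $(H_i,g_i)$ is an admissible one-dimensional model with exponent $m_i>2$. Put $\gamma_i=2-2/m_i$ if $\Sigma_{ii}>0$, and $\gamma_i=m_i-1$ otherwise. Then $\tau(\alpha)\asymp\alpha^{-\max_i\gamma_i}$.
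\end{corollary}

The slowest coordinate need not be the flattest. A coordinate with $m_i\ge3$ and $\Sigma_{ii}=0$ is slower than every coordinate with $\Sigma_{jj}>0$, however large $m_j$ is.

\section{Applications and examples}\label{sec:examples}

\subsection{Independent and reversible noise}

For the most common sampling schemes, the rate $\alpha^{m-1}$ is never sharp.

\begin{proposition}
If the driving chain of an admissible model is reversible, in particular if it is i.i.d., then $\Sigma\ne0$. Hence Corollary~\ref{cor:regimes}\textup{(i)} applies.
\end{proposition}

\begin{proof}
Suppose that $\Sigma=0$. Then $g_0(\xi_1)=\chi(\xi_0)-\chi(\xi_1)$ almost surely. By reversibility we may exchange $\xi_0$ and $\xi_1$, so $g_0(\xi_1)=-g_0(\xi_0)$. Thus $Q^kg_0=(-1)^kg_0$ holds $\pi_\Xi$-almost everywhere. The series defining $\chi$ converges, so $g_0=0$ almost everywhere. This contradicts (N6).
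\end{proof}

\subsection{Models attaining every exponent}

All the examples have $d=1$ and the same objective. For $w>0$, let
\[
 k(x,w)=\int_0^x\min\{(|t|/w-1)_+,1\}\,dt .
\]
This is the derivative of a smoothed squared loss that ignores errors smaller than $w$. Let $h(x)=\E k(x,W)$, where $\PP(W\le w)=w^{m-2}$ for $w\in[0,1]$. Then $h'(x)=\int_1^2\min\{|x|/t,1\}^{m-2}\,dt$. With $a=\int_1^2t^{2-m}\,dt$, we get
\begin{equation}\label{eq:hprime}
 a(|x|\wedge1)^{m-2}\le h'(x)\le(|x|\wedge1)^{m-2},
\end{equation}
and the left inequality is an equality for $|x|\le1$. So $H(x)=\int_0^xh$ satisfies (H1)--(H4) with $R_H=1$, $\beta=2$, and $H_0(x)=a|x|^m/(m(m-1))$.

We consider three recursions, each with an associated exponent $s$.
\begin{enumerate}[label=(\Alph*)]
\item The innovations are uniform on $\{-1,1\}$, $s=1/m$, and
\[
 X_{n+1}=X_n-\alpha\{h(X_n)+U_{n+1}\}.
\]
\item The innovations are uniform on $[-1,1]$, $s=1$, and
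\[
 X_{n+1}=X_n-\alpha\{h(X_n)+U_n-U_{n+1}\}.
\]
\item For some $p>2$, $\PP(U_1>u)=u^{-p}$ for $u\ge1$, $s=p/(p+m-2)$, and
\[
 X_{n+1}=X_n-\alpha\bigl\{\tfrac12h(X_n)+\tfrac12k\bigl(X_n,U_n^{-p/(m-2)}\bigr)+U_n-U_{n+1}\bigr\}.
\]
\end{enumerate}
In (C), a large innovation $U_n$ displaces the iterate to the right for one step. It also selects a sample loss whose flat zone is narrow, so this loss pushes back. The displacement is cancelled at the next step, but the push remains. Rare events of this kind create a bias that is much larger than a typical step.

\begin{theorem}\label{thm:examples}
Models \textup{(A)}--\textup{(C)} are admissible. With $\gamma=1+(m-2)s$, they have the following properties.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $\alpha^{-s}X_\alpha$ converges weakly. The limit has density proportional to $e^{-2H_0}$ in \textup{(A)}, is uniform on $[-1,1]$ in \textup{(B)}, and is a strictly negative constant in \textup{(C)}.
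\item The contraction \eqref{eq:contract} holds with $\lambda=c\alpha^\gamma$ for some weight, and $\tau(\alpha)\asymp\alpha^{-\gamma}$.
\item If \eqref{eq:contract} holds for any weight $V$, then $\lambda\le C\alpha^\gamma$, with $C$ independent of $V$.
\end{enumerate}
\end{theorem}

For model (B), part (iii) shows that Theorem~2.7 of \cite{ZMM} becomes false if $c\alpha^{m-1}$ is replaced by any rate of larger order.

\section{Proofs of the main results}\label{sec:proofs}

We use the notation
\[
 A=\nabla_x\G,\qquad
 K(x,\xi)=\G(x,\xi)-\G(0,\xi),\qquad
 \kappa(x)=\tfrac{1-\theta}2\lambda_{\min}(\nabla^2H(x)),\qquad
 R=R_H/2 .
\]
By (N7), $K(\cdot,\xi)$ is monotone and $L$-Lipschitz. Apart from \eqref{eq:decomp}, the results that we take from \cite{ZMM} are the following.

\begin{proposition}[Zhang, Mao, and Mukherjee]\label{prop:known}
Every admissible model has the following properties.
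\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=3.2em,itemsep=0pt]
\item $P_\alpha$ has a unique invariant law $\pi_\alpha$, its $\Xi$-marginal is $\pi_\Xi$, and $\delta_zP_\alpha^n\Rightarrow\pi_\alpha$ for every $z$. Also, $\E\norm{X_\alpha}^2<\infty$ and $\E\ip{X_\alpha}{h(X_\alpha)}\le C\alpha$.
\item $\alpha^{-1/m}X_\alpha$ converges weakly to the unique invariant law of \eqref{eq:sde}.
\item The map $h$ is Lipschitz. For all $(x,\xi)$ and all unit vectors $e$,
\[
 \norm{(I_d-\alpha A(x,\xi))e}\le1,\qquad
 \E\norm{(I_d-\alpha A(x,\Phi(\xi,U_1)))e}\le1-\alpha\kappa(x).
\]
\item Let $\beta<2$ and start the chain from any $(x,\xi)$. Then $\E(\mathcal T(X_1)-\mathcal T(x))_+\le C\alpha\mathcal T(x)$. Moreover, $\E\mathcal T(X_1)\le1+Ce^{-c/\alpha}$ if $\norm x\le R$, and $\E\mathcal T(X_1)\le(1-c\alpha)\mathcal T(x)$ if $\norm x\ge R_H$.
\end{enumerate}
\end{proposition}

In the numbering of \cite{ZMM}, (F1) comes from Theorem~2.7 and Lemmas~4.7, B.2, and B.5, (F2) is Theorem~2.13, (F3) is Lemma~4.2, and (F4) comes from Lemmas~A.4--A.6.

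We record two elementary estimates. Let $\norm x\le R$, let $e$ be a unit vector, and let $t\le R$. By (H2),
\[
 \int_0^t\kappa(x+ue)\,du\ge c\int_0^t|\ip xe+u|^{m-2}\,du\ge ct^{m-1}.
\]
Since $\kappa\ge0$, it follows that for $\norm x\le R$ and all $v\in\R^d$,
\begin{equation}\label{eq:segment}
\begin{aligned}
 \norm v\int_0^1\kappa(x+tv)\,dt&\ge c(\norm v\wedge R)^{m-1},\\
 \ip v{h(x+v)-h(x)}&\ge c\norm v(\norm v\wedge R)^{m-1}.
\end{aligned}
\end{equation}
Taking $x=0$ and using (F1), we get
\begin{equation}\label{eq:moments}
 \E(\norm{X_\alpha}\wedge1)^m\le C\alpha,\qquad \E\norm{X_\alpha}\le C .
\end{equation}
Next, let $\varphi$ be Lipschitz on $\Xi$ and centered under $\pi_\Xi$. By (N1),
\begin{equation}\label{eq:Q}
 \Lip(Q^k\varphi)\le\rho^k\Lip(\varphi),\qquad
 \norm{Q^k\varphi(\xi)}\le C\rho^k\Lip(\varphi)(1+\ell(\xi)).
\end{equation}
By (N2) and (N8), this applies to $\varphi=Qg_0$.

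\subsection{Analysis of the contraction rate}

The first lemma reduces contraction to a drift inequality in which curvature is a source term. It is a variant of the lifting argument in \cite[Lemma~4.4]{ZMM} that allows the weight to depend on $\xi$. Put $\eta=(1-\rho)/4$.

\begin{lemma}\label{lem:lift}
Let $V$ be a weight and $0<\lambda\le\eta$. Suppose that, for all $z=(x,\xi)$,
\[
 P_\alpha V(z)-\alpha\kappa(x)\le(1-\lambda)V(z),\qquad
 \E\bigl(V(F_{U_1}(z))-V(z)\bigr)_+\le2\eta V(z).
\]
Then \eqref{eq:onestep} holds.
\end{lemma}

The second lemma handles the region far from the minimizer.

\begin{lemma}\label{lem:tail}
There are $c_1>0$ and a continuous function $T(x)$, both independent of $\alpha$, such that $1\le T\le\mathcal T$ and, from every initial state $(x,\xi)$,
\[
 P_\alpha T-T\le\tfrac12\alpha\kappa-c_1\alpha T\1_{\{\norm x>R_H\}}+Ce^{-c/\alpha},
 \qquad
 \E(T(X_1)-T(x))_+\le C\alpha T(x).
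\]
\end{lemma}

Now let $q$ and $r$ be as in Theorem~\ref{thm:upper}. By \eqref{eq:moments}, we may assume that $\PP(\norm{X_\alpha}\ge R\wedge1)\le q/2$. In particular, $r\le R\wedge1$. Choose a continuous function $f(x)$ with
\[
 \1_{\{r/2\le\norm x\le3R/2\}}\le f(x)\le\1_{\{r/4\le\norm x\le R_H\}} .
\]
Then $\kappa\ge cr^{m-2}f$ by (H2). The third lemma says that, after about $1/(\alpha r^{m-2})$ steps, the chain visits the support of $f$ with positive frequency.

\begin{lemma}\label{lem:occupation}
For every compact $\mathcal C\subset\mathsf Z$, there is $C$, independent of $\alpha$ and $r$, such that
\[
 \sum_{n\ge0}\bigl(q/2-P_\alpha^nf(z)\bigr)_+\le\frac C{\alpha r^{m-2}},\qquad z\in\mathcal C .
\]
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
 b=1+\E\ell(\Phi(\xi_\star,U_1)),\qquad
 \ell_0=\frac{4b}{1-\rho},\qquad
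 \mathcal C=\{\norm x\le R_H,\ \ell(\xi)\le\ell_0\}.
\]
By (N1), $P_\alpha\ell\le\rho\ell+b$, and so
\begin{equation}\label{eq:driftl}
 P_\alpha\ell-\ell\le-\tfrac{1-\rho}2\ell+b-2b\1_{\{\ell>\ell_0\}} .
\end{equation}
Let $\delta=\varepsilon\alpha r^{m-2}$, where $\varepsilon\in(0,1/2)$ is a small constant, and define the resolvent
\[
 u=\delta\sum_{n\ge0}(1-\delta)^nP_\alpha^nf .
\]
This function takes values in $[0,1]$. It is continuous because the update maps are continuous. By Lemma~\ref{lem:occupation}, $u\ge q/2-C\varepsilon\ge q/4$ on $\mathcal C$ if $\varepsilon$ is small. The identity $u=\delta f+(1-\delta)P_\alpha u$ then gives
\begin{equation}\label{eq:driftu}
 u-P_\alpha u=\frac\delta{1-\delta}(f-u)\le2\delta f-\frac{q\delta}4\1_{\mathcal C} .
\end{equation}

Our weight is
\[
 V=T+\eta(1-u)+\frac{\eta q\delta}{8b}\,\ell .
\]
It satisfies $1\le V\le\mathcal T+1+\ell$. Combining Lemma~\ref{lem:tail}, \eqref{eq:driftl}, and \eqref{eq:driftu}, we obtain
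\begin{align*}
 P_\alpha V-V-\alpha\kappa
 &\le\bigl(2\eta\delta f-\tfrac12\alpha\kappa\bigr)
   -c_1\alpha T\1_{\{\norm x>R_H\}}-c\delta\ell+Ce^{-c/\alpha}\\
 &\quad+\frac{\eta q\delta}8\bigl(1-2\cdot\1_{\mathcal C}-2\cdot\1_{\{\ell>\ell_0\}}\bigr).
\end{align*}
Decrease $\varepsilon$ so that the first bracket is nonpositive and $c_1\alpha\ge\eta q\delta/2$. The sets $\mathcal C$, $\{\ell>\ell_0\}$, and $\{\norm x>R_H\}$ cover $\mathsf Z$. Hence the right side is at most
\[
 -\frac{\eta q\delta}8-\frac{\eta q\delta}4T\1_{\{\norm x>R_H\}}-c\delta\ell+Ce^{-c/\alpha}.
\]
This is at most $-c\delta V$, because $T$ is bounded on $\{\norm x\le R_H\}$ and $\delta\ge c\alpha^{m-1}$.

Finally, $\ell(\xi_1)\le\ell(\xi_0)+\ell(\Phi(\xi_\star,U_1))$. So the expected positive increment of $V$ is at most $C\alpha T+\eta+\eta q\delta/8\le2\eta V$. Lemma~\ref{lem:lift} gives \eqref{eq:onestep} with $\lambda=c\delta$, and \eqref{eq:tau} gives the bound on $\tau(\alpha)$.
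\end{proof}

\subsection{Analysis of the relaxation time}

Let the driving chain be stationary. By \eqref{eq:decomp}, the corrected iterate $Y_n=X_n-\alpha\chi(\xi_n)$ satisfies
\begin{equation}\label{eq:Y}
 Y_{n+1}=Y_n-\alpha K\bigl(Y_n+\alpha\chi(\xi_n),\xi_{n+1}\bigr)-\alpha D_{n+1}.
\end{equation}
The two arguments of $K$ are dependent, so we need a bound that is uniform in the first one. At a point of norm $r$, co-coercivity bounds $K$ in $L^2$ by $Cr^{m/2}$, which is much larger than the mean drift $r^{m-1}$. The next lemma removes this loss in $L^1$. It does not require $\G(\cdot,\xi)$ to be a gradient.

\begin{lemma}\label{lem:envelope}
Let $\xi\sim\pi_\Xi$ and $M(r,\xi)=\sup_{\norm x\le r}\norm{K(x,\xi)}$. Then $\E M(r,\xi)\le Cr^{m-1}$ for all $r>0$. Consequently, for $r\ge2r_\alpha$, the variables
\[
 N_n(r)=\sup_{\norm y\le r}\norm{K(y+\alpha\chi(\xi_n),\xi_{n+1})}
\]
satisfy $\E N_n(r)\le Cr^{m-1}$ and $\E N_n(r)^2\le Cr^m$.
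\end{lemma}

\begin{lemma}\label{lem:radius}
One always has $c\alpha\le r_\alpha\le C\alpha^{1/m}$. In cases \textup{(ii)}--\textup{(v)} of Corollary~\ref{cor:regimes}, $r_\alpha$ is respectively $o(\alpha^{2/m})$, $O(\alpha^{p/(p+m-2)})$, $O(\alpha)$, and $O(\alpha\log(1/\alpha))$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $r_\alpha\ge c\alpha$, there is a constant $\Lambda\ge2$ such that $r=\Lambda r_\alpha$ satisfies $\PP(\alpha\norm\chi>r/64)\le1/32$. Let $e$ be a unit vector and $x_\pm=\pm re/2$. These points lie in the unit ball for small $\alpha$.

Put $S_j=D_1+\dots+D_j$, and consider the four random variables
\[
 \alpha\norm{\chi(\xi_0)},\qquad
 \alpha\norm{\chi(\xi_n)},\qquad
 \alpha\max_{j\le n}\norm{S_j},\qquad
 \alpha\sum_{j<n}N_j(r).
\]
By Doob's inequality and \eqref{eq:radius}, the third exceeds $r/64$ with probability at most $Cn\alpha^2\tr\Sigma/r^2\le Cn\alpha r^{m-2}$. By Markov's inequality and Lemma~\ref{lem:envelope}, the bound $Cn\alpha r^{m-2}$ also holds for the fourth. So if $n\le c/(\alpha r^{m-2})$ with $c$ small, then with probability at least $7/8$ all four are at most $r/64$.

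On this event, start from $x\in\{x_+,x_-\}$. Induction in \eqref{eq:Y} gives $\norm{Y_j-Y_0}\le r/32$ and $\norm{Y_j}\le r$ for all $j\le n$. Therefore $\norm{X_n^x-x}\le r/16$.

Let $\varphi(y)$ be $\ip ye$ truncated to $[-r/2,r/2]$. This function is $1$-Lipschitz, and
\[
 \pm\E\varphi(X_n^{x_\pm})\ge\frac78\cdot\frac{7r}{16}-\frac18\cdot\frac r2>\frac r4 .
\]
Thus the two laws are at $W_1$-distance greater than $r/2=\frac12\norm{x_+-x_-}$ for every $n\le c/(\alpha r^{m-2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
The lower bounds follow from Theorem~\ref{thm:lower} and Lemma~\ref{lem:radius}.

By (F3), $\norm{x-\alpha K(x,\xi)}\le\norm x$, so $\alpha\norm{g_0(\xi_1)}\le\norm{X_0}+\norm{X_1}$. Applying this to the stationary chain and using (N6), we get
\begin{equation}\label{eq:floor}
 \PP(\norm{X_\alpha}\ge\varepsilon_g\alpha/2)\ge p_g/2 .
\end{equation}
Hence Theorem~\ref{thm:upper} applies with $r=q\alpha$ for small $q$, and $\tau(\alpha)\le C\alpha^{-(m-1)}$.

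If $\Sigma\ne0$, then $\delta_0$ is not invariant for \eqref{eq:sde}. By (F2) and the portmanteau theorem, there is $q\in(0,1)$ such that $\PP(\norm{X_\alpha}\ge q\alpha^{1/m})\ge q$ for all small $\alpha$. Apply Theorem~\ref{thm:upper} with $r=q\alpha^{1/m}$.
\end{proof}

\subsection{Analysis of scaling limits}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
\emph{The zero of $b_\alpha$.} Since $g_0$ is centered, $b_\alpha(y)=\E K(y+\alpha\chi(\xi_0),\xi_1)$. This function is Lipschitz, and $\norm{b_\alpha(0)}\le Cr_\alpha^{m-1}$ by Lemma~\ref{lem:envelope}. Condition on $\xi_0$ and use (N7). Then apply \eqref{eq:segment} on the event $\{\alpha\norm{\chi(\xi_0)}\le R/2\}$, which has probability at least $1/2$. For $\norm{y'}\le R/2$ and all $y$, we obtain
\begin{equation}\label{eq:bmono}
 \ip{y-y'}{b_\alpha(y)-b_\alpha(y')}\ge c(\norm{y-y'}\wedge R)^m .
\end{equation}
With $y'=0$, this gives $\ip y{b_\alpha(y)}>0$ on the sphere of radius $\Lambda r_\alpha$, for a large constant $\Lambda\ge2$. By Brouwer's theorem, $b_\alpha$ has a zero $y_\alpha$ inside this sphere. It is unique by \eqref{eq:bmono} with $y'=y_\alpha$.

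\emph{A Poisson equation.} Start the chain from $\pi_\alpha$, and put
\[
 \Delta_n=Y_n-y_\alpha,\qquad
 K_0=K(X_0,\xi_1),\qquad
 \zeta=K(y_\alpha+\alpha\chi(\xi_0),\xi_1)=K(X_0-\Delta_0,\xi_1).
\]
As $\Sigma=0$, \eqref{eq:Y} reads $\Delta_1=\Delta_0-\alpha K_0$. We have $\E\zeta=0$, and $\E\norm\zeta^2\le Cr_\alpha^m$ by Lemma~\ref{lem:envelope}.

The function $\bar\zeta(\xi)=\E K(y_\alpha+\alpha\chi(\xi),\Phi(\xi,U_1))$ is centered. It is Lipschitz uniformly in $\alpha$, by (N2), (N7), and the Lipschitz property of $\chi$. Jensen's inequality and \eqref{eq:Q} give
\[
 \norm{Q^k\bar\zeta}_{L^2(\pi_\Xi)}\le C\min\{r_\alpha^{m/2},\rho^k\}.
\]
Since $r_\alpha\ge c\alpha$, the sum $v=\sum_{k\ge0}Q^k\bar\zeta$ satisfies
\[
 v-Qv=\bar\zeta,\qquad \E\norm{v(\xi_1)}^2\le Cr_\alpha^m\log^2(1/\alpha).
\]

\emph{Concentration.} By (F1), $\Delta_0$ is square integrable. Stationarity gives $\E\norm{\Delta_1}^2=\E\norm{\Delta_0}^2$, that is, $\E\ip{\Delta_0}{K_0}=\frac\alpha2\E\norm{K_0}^2$. It also gives
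\[
 \E\ip{\Delta_0}\zeta
 =\E\ip{\Delta_0}{v(\xi_0)-v(\xi_1)}
 =\E\ip{\Delta_1-\Delta_0}{v(\xi_1)}
 =-\alpha\E\ip{K_0}{v(\xi_1)}.
\]
Hence $I=\E\ip{\Delta_0}{K_0-\zeta}$ satisfies
\[
 I\le\alpha\E\norm{K_0}^2+\tfrac\alpha2\E\norm{v(\xi_1)}^2 .
\]
The first inequality in (N7) gives $\E\norm{K_0}^2\le2LI+2\E\norm\zeta^2$, and the resulting term $2\alpha LI$ can be absorbed on the left. The second inequality in (N7), applied conditionally on $(X_0,\xi_0)$, bounds $I$ from below. Together these give
\begin{equation}\label{eq:energy}
 (1-\theta)\,\E\ip{\Delta_0}{h(X_0)-h(X_0-\Delta_0)}\le I\le C\alpha\log^2(1/\alpha)\,r_\alpha^m .
\end{equation}
By \eqref{eq:segment} and \eqref{eq:moments}, for each fixed $\varepsilon>0$,
\[
 \PP(\norm{\Delta_0}>\varepsilon r_\alpha)
 \le\PP(\norm{X_0}>R)+C\varepsilon^{-m}\alpha\log^2(1/\alpha)\longrightarrow0 .
\]

\emph{Additive noise.} Suppose that $\chi$ is bounded and that $g$ does not depend on $x$. Then $r_\alpha\asymp\alpha$, so $y_\alpha/\alpha$ is bounded. By (H4),
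\[
 0=\alpha^{1-m}b_\alpha(y_\alpha)=\E h_0(y_\alpha/\alpha+\chi)+o(1).
\]
Every limit point of $y_\alpha/\alpha$ therefore solves $\E h_0(y+\chi)=0$. Rescaling \eqref{eq:segment} shows that $h_0$ is strictly monotone, so this equation has only one solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
If $\Sigma\ne0$, then Corollary~\ref{cor:regimes}(i) forces $\gamma=2-2/m$, and (F2) forces $s=1/m$.

If $\Sigma=0$, then Corollary~\ref{cor:regimes} forces $3-4/m<\gamma\le m-1$. By Theorem~\ref{thm:frozen} and Lemma~\ref{lem:radius}, $X_\alpha/r_\alpha$ is tight, so $\alpha^{-2/m}X_\alpha\to0$ in probability. This excludes $s\le2/m$, and \eqref{eq:floor} excludes $s>1$.

Conversely, $p/(p+m-2)$ ranges over $(2/m,1)$ as $p$ ranges over $(2,\infty)$. So Theorem~\ref{thm:examples}, which is proved in Appendix~\ref{app:examples}, supplies every listed $s$ and every listed $\gamma=1+(m-2)s$.
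\end{proof}

\section{Conclusion}

At a flat minimum, SGD contracts because noise carries it to places where the objective has curvature. With nonzero asymptotic covariance, it reaches distance $\alpha^{1/m}$ and relaxes in order $\alpha^{-(2-2/m)}$ steps. With telescoping noise, it typically stays within $o(\alpha^{2/m})$, and relaxation can be as slow as the bound of \cite{ZMM} allows. No admissible model lies between the two regimes.

Some questions remain. For an individual model with $\Sigma=0$ and an unbounded corrector, we have not shown that the upper and lower bounds meet. A formula for $\tau(\alpha)$ would presumably involve the joint law of the corrector and the sample curvature. The bound over completely arbitrary weights is proved only for the examples; for general models we have \eqref{eq:tau}. Finally, the location of the gap uses the second moments in (N8), and we have not treated infinite variance.

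\appendix

\section{Contraction estimates}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:lift}}

Write $V^+=V(F_{U_1}(z))$. For a unit vector $e$, let $J=\norm{(I_d-\alpha A(x,\Phi(\xi,U_1)))e}$. Since $J\le1$ and $V^+\ge1$, we have $JV^+\le V^+-(1-J)$. By (F3),
\begin{equation}\label{eq:xdir}
 \E[JV^+]\le P_\alpha V(z)-\alpha\kappa(x)\le(1-\lambda)V(z).
\end{equation}
Take $\alpha$ so small that $2\alpha^2L_g\le\eta$. The second hypothesis and $L_\Phi\le1$ give
\begin{equation}\label{eq:xidir}
 \E[(L_\Phi(U_1)+\alpha^2L_g)V^+]\le(\rho+2\eta+2\alpha^2L_g)V(z)\le(1-\lambda)V(z).
\end{equation}

Let $(x(t),\xi(t))$ be an absolutely continuous path from $z$ to $z'$. Its image under the Lipschitz map $F_u$ is absolutely continuous. Vary $x$ and $\xi$ one at a time and use (N1) and (N2). For almost every $t$, the speed of the image in the norm $\norm x+\alpha^{-1}\norm\xi$ is at most
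\[
 \norm{(I_d-\alpha A(x(t),\Phi(\xi(t),u)))\dot x(t)}
 +(L_\Phi(u)+\alpha^2L_g)\,\alpha^{-1}\norm{\dot\xi(t)} .
\]
Multiply by the weight at the image point, integrate over $t$, and take the expectation over $u=U_1$. By \eqref{eq:xdir} and \eqref{eq:xidir}, the expected weighted length of the image is at most $1-\lambda$ times the weighted length of the path. Taking the infimum over paths proves \eqref{eq:onestep}. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

If $\beta=2$, take $T\equiv1$. The claim holds because $\kappa\ge c$ on $\{\norm x\ge R_H\}$.

If $\beta<2$, take $T=1+\varepsilon_1(\mathcal T-1)$ with a small constant $\varepsilon_1\in(0,1)$, so that $\varepsilon_1\mathcal T\le T\le\mathcal T$. The increment bound follows from (F4). For the drift, (F4) gives
\[
 P_\alpha T-T\le
 \begin{cases}
  Ce^{-c/\alpha},&\norm x\le R,\\
  C\varepsilon_1\alpha,&R<\norm x\le R_H,\\
  -c\varepsilon_1\alpha T,&\norm x>R_H .
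 \end{cases}
\]
In the middle region $\kappa\ge c$, so $C\varepsilon_1\alpha\le\frac12\alpha\kappa$ if $\varepsilon_1$ is small. \qed

\subsection{Proof of Lemma~\ref{lem:occupation}}

Start $(X_n,\xi_n)$ from $z\in\mathcal C$, and let $(X_n^*,\xi_n^*)$ be a stationary copy driven by the same innovations. Let $\mathcal F_n$ be their joint filtration, and put $\Theta_n=\norm{X_n-X_n^*}$. Integrate (F3) along the segment from $X_n^*$ to $X_n$, and use (N2) for the difference between the noise states. With \eqref{eq:segment}, this gives
\[
 \E[\Theta_{n+1}\mid\mathcal F_n]
 \le\Theta_n-c\alpha(\Theta_n\wedge R)^{m-1}\1_{\{\norm{X_n^*}\le R\}}+\alpha L_g\norm{\xi_n-\xi_n^*}.
\]
Define
\[
 \psi(t)=\int_0^t\min\bigl\{1,(r/2)^{m-1}(u\wedge R)^{1-m}\bigr\}\,du .
\]
This function is concave, and $0\le\psi'\le1$. For $t\ge r/2$, we have $\psi'(t)(t\wedge R)^{m-1}=(r/2)^{m-1}$. Since $m>2$ and $r\le1$, we also have $\psi(t)\le Cr(1+t)$.

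Let $p_n=\PP(\Theta_n\ge r/2,\ \norm{X_n^*}\le R)$. The tangent-line inequality for $\psi$ and (N1) yield
\[
 \E\psi(\Theta_{n+1})\le\E\psi(\Theta_n)-c\alpha r^{m-1}p_n+C\alpha\rho^n .
\]
By \eqref{eq:moments}, $\E\psi(\Theta_0)\le Cr$ uniformly over $z\in\mathcal C$. Summing over $n$ and using $\alpha\le r/q$, we find
\[
 \sum_{n\ge0}p_n\le\frac{C(r+\alpha)}{\alpha r^{m-1}}\le\frac C{\alpha r^{m-2}} .
\]
If $r\le\norm{X_n^*}\le R$ and $\Theta_n<r/2$, then $f(X_n)=1$. The first of these events has probability at least $q/2$. Hence $P_\alpha^nf(z)\ge q/2-p_n$, and the lemma follows. \qed

\section{Lower-bound estimates}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:envelope}}

Monotonicity directly controls only the symmetric part of the derivative of $K$. As in Korn's inequality in elasticity, this suffices to control $K$ up to a rotation, and flatness forces the rotation to vanish. We give an elementary argument.

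Suppress $\xi$, and set $\mathcal E(y,z)=\ip{K(y)-K(z)}{y-z}\ge0$. By (H2) and (F3), $\norm{h(x)}\le C\norm x^{m-1}$ for all $x$. So (N8) gives
\[
 \E\,\mathcal E(y,z)=\ip{h(y)-h(z)}{y-z}\le C(\norm y+\norm z)^m .
\]
Since $K(0)=0$,
\[
 \mathcal E(y,0)+\mathcal E(z,0)-\mathcal E(y,z)=\ip{K(y)}z+\ip{K(z)}y .
\]
Subtract twice the same identity with $y/2$ in place of $y$. The terms $\ip{K(z)}y$ cancel, and we obtain
\[
 \ip{K(y)-2K(y/2)}z
 =\mathcal E(y,0)-\mathcal E(y,z)-\mathcal E(z,0)-2\mathcal E(y/2,0)+2\mathcal E(y/2,z).
\]
Take $z=\norm ye_i$ for each coordinate vector $e_i$. Since $\mathcal E\ge0$, this shows that
\[
 \E\norm{K(y)-2K(y/2)}\le C\norm y^{m-1}.
\]
Iterating,
\[
 \E\norm{K(y)}\le2^j\,\E\norm{K(2^{-j}y)}+C\norm y^{m-1}\sum_{i<j}2^{-i(m-2)} .
\]
By (N7), $\E\norm{K(y)}^2\le L\,\E\,\mathcal E(y,0)\le C\norm y^m$. As $m>2$, the first term tends to zero as $j\to\infty$, and the series converges. Thus $\E\norm{K(y)}\le C\norm y^{m-1}$ for every fixed $y$.

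To pass to the supremum, let $\mathcal S=\{\pm2\sqrt d\,re_i:i\le d\}$. For $\norm x\le r$, some $y\in\mathcal S$ satisfies $\ip{K(x)}y\ge2r\norm{K(x)}$. By monotonicity,
\[
 r\norm{K(x)}\le\ip{K(x)}{y-x}\le\ip{K(y)}{y-x}\le(2\sqrt d+1)\,r\norm{K(y)} .
\]
Hence $M(r,\xi)\le C\sum_{y\in\mathcal S}\norm{K(y,\xi)}$, which proves $\E M(r,\xi)\le Cr^{m-1}$. Since $M(r,\xi)\le Lr$, we also get $\E M(r,\xi)^2\le Cr^m$.

Projecting $\alpha\chi(\xi_n)$ onto the ball of radius $r$ gives
\[
 N_n(r)\le M(2r,\xi_{n+1})+L(\alpha\norm{\chi(\xi_n)}-r)_+ .
\]
If $r\ge2r_\alpha$, then $\E(\alpha\norm\chi-r/2)_+^2\le r^m$ by \eqref{eq:radius}. This gives the bound on $\E N_n(r)^2$. The bound on $\E N_n(r)$ follows from the inequality $(t-r)_+\le(t-r/2)_+^2/(2r)$. \qed

\subsection{Proof of Lemma~\ref{lem:radius}}

Write $\omega(t)=\E(\norm\chi-t)_+^2$, so that \eqref{eq:radius} becomes $r^m=\alpha\tr\Sigma+\alpha^2\omega(r/\alpha)$. Since $\omega$ is bounded, $r_\alpha\le C\alpha^{1/m}$. If $\Sigma\ne0$, then $r_\alpha\ge c\alpha^{1/m}\ge c\alpha$.

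Assume now that $\Sigma=0$. By (N6) and \eqref{eq:decomp}, $\omega(c)>0$ for some $c>0$. For small $\alpha$ we then have $(c\alpha)^m<\alpha^2\omega(c)$, so $r_\alpha\ge c\alpha$.

\emph{Case (ii).} Fix $\varepsilon>0$ and let $r=\varepsilon\alpha^{2/m}$. Then $r/\alpha\to\infty$, so $\alpha^2\omega(r/\alpha)=o(r^m)$. Hence $r_\alpha\le r$ for small $\alpha$.

\emph{Case (iii).} Here $\omega(t)\le Ct^{2-p}$, so $r_\alpha^{p+m-2}\le C\alpha^p$.

\emph{Case (iv).} Here $\omega(t)=0$ for $t\ge\norm\chi_\infty$, so $r_\alpha\le\alpha\norm\chi_\infty$.

\emph{Case (v).} By (N5), $Qg_0$ is bounded. With \eqref{eq:Q}, this gives $\norm{Q^kg_0}\le C\min\{1,\rho^k(1+\ell)\}$ for $k\ge1$. Summing, $\norm\chi\le C\log(2+\ell)$. Since $\ell$ is integrable, $\omega(t)\le Ce^{-ct}$. Therefore $c\alpha^m\le r_\alpha^m\le Ce^{-cr_\alpha/\alpha}$, which gives $r_\alpha\le C\alpha\log(1/\alpha)$. \qed

\section{Examples and separable extension}\label{app:examples}

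\subsection{Proof of Theorem~\ref{thm:examples}}

\emph{Admissibility.} In (A), take $\Xi=[-1,1]$, $\Phi(\xi,u)=u$, and $g(x,\xi)=\xi$. All conditions are immediate from \eqref{eq:hprime}, and $\Sigma=1$.

In (B) and (C), let $\mathcal I$ be the support of $U_1$, and set
\[
 \Xi=\mathcal I\times2\mathcal I,\qquad
 \Phi\bigl((\xi^{(1)},\xi^{(2)}),u\bigr)=(\xi^{(2)}/2,\,2u).
\]
Then $\xi_n=(U_{n-1},2U_n)$, where $U_0=\xi_0^{(2)}/2$, and (N1) holds with $L_\Phi=1/2$. The stochastic gradient is $\G(x,\xi)=K(x,\xi)+\xi^{(1)}-\xi^{(2)}/2$. In (B) we have $K=h$, and in (C),
\[
 K(x,\xi)=\tfrac12h(x)+\tfrac12k\bigl(x,(\xi^{(1)})^{-p/(m-2)}\bigr).
\]

The function $k(\cdot,w)$ is odd. It equals $0$ on $[0,w]$, $(x-w)^2/(2w)$ on $[w,2w]$, and $x-3w/2$ on $[2w,\infty)$. Hence $|\partial_wk|\le3/2$. Since $u\mapsto u^{-p/(m-2)}$ is Lipschitz on $[1,\infty)$, (N2) holds. Condition (N3) and the moment conditions in (N8) hold because $\E U_1^2<\infty$. Conditions (N4) and (N5) are not required, and (N6) holds because $U_1$ has a bounded density. We have $\frac12h'\le\partial_x\G\le1$, which gives (N7) with $L=1$ and $\theta=1/2$. In (C), $U_1^{-p/(m-2)}$ has the law of $W$, which gives the centering in (N8).

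In both (B) and (C), $Qg_0(\xi)=\xi^{(2)}/2-\E U_1$ and $Q^2g_0=0$. Thus $\chi(\xi_n)=U_n-\E U_1$, $D_n=0$, and $\Sigma=0$.

\medskip
\emph{Proof of \textup{(i)}.} For (A), use (F2). For (B), use the last part of Theorem~\ref{thm:frozen}, where $y_*=0$ by symmetry.

For (C), put $r=\alpha^s$ and $\sigma=(m-2)/p$. Then $\alpha=r^{1+\sigma}$, and $r_\alpha\le Cr$ by Lemma~\ref{lem:radius}. For fixed $y$,
\[
 b_\alpha(ry+\alpha\E U_1)=\tfrac12\E h(ry+\alpha U_1)+\tfrac12\E k(ry+\alpha W^{-\sigma},W).
\]
The function $k$ is jointly homogeneous of degree one. The substitution $W=rw$ therefore gives
\[
 r^{1-m}\,\E k(ry+\alpha W^{-\sigma},W)=(m-2)\int_0^{1/r}k(y+w^{-\sigma},w)\,w^{m-3}\,dw .
\]
The integrand vanishes for $w\ge|y|+1$. It is integrable at zero, since $|k(x,w)|\le|x|$ and $\sigma<m-2$. So for small $\alpha$ the right side equals
\[
 B(y)=(m-2)\int_0^\infty k(y+w^{-\sigma},w)\,w^{m-3}\,dw .
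\]
The function $B$ is continuous and nondecreasing, and $B(0)>0$.

For the other term, note that $1<s(m-1)<\min\{p,m-1\}$, and choose $t$ strictly between the last two numbers. By \eqref{eq:hprime}, for $u\ge0$,
\[
 |h(ry+u)-h(ry)|\le u\,\bigl((r|y|+u)\wedge1\bigr)^{m-2}\le C_y(r^{m-2}u+u^t).
\]
Hence, for small $\alpha$,
\[
 \bigl|\E h(ry+\alpha U_1)-r^{m-1}h_0(y)\bigr|\le C_y(r^{m-2}\alpha+\alpha^t)=o(r^{m-1}).
\]

We have shown that the nondecreasing functions $y\mapsto r^{1-m}b_\alpha(ry+\alpha\E U_1)$ converge pointwise to $(h_0+B)/2$. This limit is continuous and strictly increasing, is positive at $0$, and tends to $-\infty$ as $y\to-\infty$. It has a unique zero $y_*<0$, and the zeros of the approximating functions converge to $y_*$. Since $\alpha=o(r)$, this means that $y_\alpha/r\to y_*$. Theorem~\ref{thm:frozen} now gives $X_\alpha/r\to y_*$ in probability.

\medskip
\emph{Proof of \textup{(ii)}.} By (i), Theorem~\ref{thm:upper} applies with radius $q\alpha^s$ for small $q$. The matching lower bounds are parts (i), (iv), and (iii) of Corollary~\ref{cor:regimes} for models (A), (B), and (C), respectively.

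\medskip
\emph{Proof of \textup{(iii)}.} We compare $\lambda$ with the Lyapunov exponent. Suppose that \eqref{eq:contract} holds, and apply it to the point masses at $z=(x,\xi)$ and $(x+\varepsilon,\xi)$. The coordinate $x$ is $1$-Lipschitz for $d_V$, so
\[
 \E_{(x+\varepsilon,\xi)}X_n-\E_{(x,\xi)}X_n\le(1-\lambda)^n\int_x^{x+\varepsilon}V(t,\xi)\,dt .
\]
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. With $A_j=A(X_j,\xi_{j+1})\in[0,1]$, dominated convergence gives
\[
 \E_z\prod_{j<n}(1-\alpha A_j)\le(1-\lambda)^nV(z).
\]
For $\alpha\le1/2$, we have $1-\alpha A_j\ge e^{-2\alpha A_j}$. By Jensen's inequality,
\[
 n\lambda\le\log V(z)+2\alpha\sum_{j<n}\E_zA_j .
\]
In all three models, $A_j$ is a bounded continuous function of $(X_j,\xi_j)$. Divide by $n$, let $n\to\infty$, and use (F1). The weight disappears, and we get
\[
 \lambda\le2\alpha\,\E_{\pi_\alpha}A_0 .
\]

It remains to show that $\E_{\pi_\alpha}A_0\le Cr^{m-2}$, where $r=\alpha^s$. In (A), $A_0=h'(X_0)$, and the bound follows from \eqref{eq:hprime}, \eqref{eq:moments}, and H\"older's inequality.

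In (B) and (C), $X_1-\alpha U_1$ is a function of $(X_0,\xi_0)$, so it is independent of $U_1$. By stationarity, $\widetilde Y=X_0-\alpha U_0$ is independent of $U_0$. The lower bound in \eqref{eq:hprime} holds on all of $\R$, so \eqref{eq:energy} gives $\E(|\Delta_0|\wedge1)^m\le Cr^m$. Since $|\widetilde Y-\Delta_0|\le Cr$, it follows that
\[
 \E\bigl((|\widetilde Y|+r)\wedge1\bigr)^m\le Cr^m .
\]
The variable $A_0$ is a function of $(|X_0|,U_0)$. This function takes values in $[0,1]$ and is nondecreasing in its first argument. When that argument is fixed at $x$, its mean over $U_0$ is $h'(x)$. By independence, \eqref{eq:hprime}, and H\"older's inequality,
\[
 \E_{\pi_\alpha}A_0\le\E h'(|\widetilde Y|+r)+\PP(\alpha|U_0|>r)\le Cr^{m-2}+\PP(\alpha|U_0|>r).
\]
The last probability is $0$ in (B), and it equals $(\alpha/r)^p=r^{m-2}$ in (C). \qed

\subsection{Proof of Corollary~\ref{cor:sep}}

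Drive $X^x$ and $X^y$ by the same noise. By the proof of Corollary~\ref{cor:regimes}, coordinate $i$ satisfies \eqref{eq:onestep} with $\lambda=c\alpha^{\gamma_i}$ and a weight as in Theorem~\ref{thm:upper}. So for $x,y$ in the unit ball,
\[
 \E|X_{n,i}^x-X_{n,i}^y|\le C(1-c\alpha^{\gamma_i})^n|x_i-y_i| .
\]
Summing over $i$ gives the upper bound.

For the lower bound, take $x$ and $y$ on the $i$th axis and project onto that axis. This shows that $\tau(\alpha)$ is at least the relaxation time of coordinate $i$. That time has order $\alpha^{-\gamma_i}$ by parts (i) and (iv) of Corollary~\ref{cor:regimes}. \qed

\end{document}
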